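# Optimal Sample Complexity of Learning Linear Properties of Bounded-Gate Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many training examples does a classical learner need to predict an observable of an unknown $N$-qubit circuit with $d$ tunable RZ gates and $G-d$ Clifford gates? Du, Hsieh and Tao placed the answer between $\widetilde\Omega(d/(\epsilon T))$ and $\widetilde{\mathcal O}(B^2NG/\epsilon)$, where $\epsilon$ is the error, $B$ bounds the observable and $T$ is the number of shots per example. They left the dependence on $N$, $B$ and $G$ open. We determine the sample complexity up to a universal constant, jointly in all these parameters, the locality $K$ of the observable, and the confidence. The lower bound needs only mild conditions on the circuit size. For local observables the cost has a bound independent of both $N$ and $G$, but it can be quadratic in $d$. Extra shots change its order only when qubits outnumber rotations.

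## INTRODUCTION

A classical surrogate is trained on measurement data from a tunable quantum circuit and then predicts expectation values at new angles without the device. Since every training example costs device time, the number of examples is a basic measure of the difficulty of this task.

Du, Hsieh and Tao [1] studied circuits of Clifford and RZ gates whose layout is hidden from the learner. Their Theorem 1 bounds the number of examples by
$$
\widetilde\Omega\Big(\frac{(1-\epsilon)d}{\epsilon T}\Big)\le n\le\widetilde{\mathcal O}\Big(\frac{B^2d+B^2NG}{\epsilon}\Big).\tag{1}
$$
The gap grows without limit in $N$, $G$ and $B$, and the lower bound decays with $T$. They proposed matching the factors $N$, $B$ and $G$ as an open problem. Later work treats noisy devices [2], circuits with concentrated spectra [3], and Trotter circuits [4]. To our knowledge, Eq. (1) is still the best stated result for the original class. This leaves the question:

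> *What is the sample complexity of predicting linear properties of bounded-gate quantum circuits?*

Here we answer it with bounds that match up to a constant, with no logarithmic loss. The answer has two parts. One is the cost of learning from exact labels. The other is the additional cost of shot noise, and decays as $1/T$. Neither side of Eq. (1) is tight in general.

## RESULTS

**Problem setup.—** Let $\mathrm{Arc}(N,d,G)$ be the set of $N$-qubit circuits $U(x)$ with at most $G$ gates. Exactly $d$ of them are rotations, the $l$-th being $\mathrm{RZ}(x_l)=e^{-\mathrm ix_lZ/2}$. The others belong to $\{H,S,\mathrm{CNOT}\}$. Let $\rho_0$ be any state. Let $O=\sum_iO_i$, where each Hermitian term acts on at most $K$ qubits and $\sum_i\|O_i\|_\infty\le B$. The concept class is
$$
\mathcal F=\big\{f(x)=\mathrm{Tr}\big(O\,U(x)\rho_0U(x)^\dagger\big)\ \big|\ U\in\mathrm{Arc}(N,d,G)\big\}.
$$

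An example consists of an input $x$ drawn from a distribution $\mathbb D$ on $[-\pi,\pi]^d$ and the outcomes of measuring $O$ on $T$ copies of the output state. Their average is the label $y$. For $T=\infty$ the label is $f(x)$. The learner knows $\rho_0$, $O$ and the parameters, but not $U$ or $\mathbb D$. From $n$ independent examples it must return, with probability at least $1-\delta$, a function $h$ with
$$
\|h-f\|^2:=\mathbb E_{x\sim\mathbb D}|h(x)-f(x)|^2\le\epsilon .\tag{2}
$$
Let $n^*$ be the least $n$ such that, for every $\rho_0$ and $O$, some learner achieves this for all $U$ and $\mathbb D$. Throughout, $\log$ has base two and implied constants are universal.

**Sample complexity of bounded-gate circuits.—** Put $R=B^2/\epsilon$ and
$$
\begin{aligned}
\Delta_1&=\min\{G\log N,\ Nd,\ d(d+K)\},\\
\Delta_2&=\min\{G\log N,\ N^2,\ KdR,\ Nd+KR\}.
\end{aligned}
$$
The main result is proved in Supplementary Material (SM) B–F.

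**Theorem 1.** *Let $N\ge2$, $1\le K\le N$, $G\ge d\ge1$, $1\le T\le\infty$, $R\ge8$ and $0<\delta\le1/100$. Then*
$$
n^*=\mathcal O\Big(\frac{B^2}{\epsilon}\Big[\Delta_1+\frac{\Delta_2}{T}+\log\frac1\delta\Big]\Big).\tag{3}
$$
*The same expression is a lower bound on $n^*$, up to a universal constant, whenever*
$$
G\ge\max\{2d,N\}\quad\text{and}\quad d\ge\min\{N,16\log N\}.\tag{4}
$$

Condition (4) asks for a budget of one Clifford gate per rotation and one gate per qubit. It also excludes systems exponentially larger than $d$, where a separate ceiling applies because $\mathcal F$ lies in a fixed space of dimension $3^d$. Substitution in Theorem 1 gives the following cases.

**Corollary 1.** *Fix $\delta=1/100$.*

1. *If $N\le d$ and $G\ge2d$, then $n^*=\Theta(B^2\min\{G\log N,Nd\}/\epsilon)$ for every $K$ and $T$.*
2. *If $K=\mathcal O(1)$, then for every $N$ and $G$,*
$$n^*=\mathcal O\Big(\frac{B^2d^2}{\epsilon}+\frac{B^4d}{T\epsilon^2}\Big).$$
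*This is tight when $\max\{d,R\}\le N\le2^{d/16}$ and $G\ge N^2$.*

Thus the linear scaling in $d$ emphasized in [1] fails for large Clifford budgets. Take $N=d$, $G=d^3$ and $B=1$. Eq. (1) then leaves the range from $d/(\epsilon T)$ to $d^4/\epsilon$, and the true order is $d^2/\epsilon$.

The lower bound in part 1 already holds for $\rho_0=|0\rangle\langle0|^{\otimes N}$ and $O=BZ_1$. It persists even if each example includes a full description of the output state, so classical shadows cannot improve it.

**A sample-optimal protocol.—** A *model* is a pair $(E,\omega)$, where $\omega$ is a density matrix and $E(x)$ is a Hermitian matrix of the same size with $\|E(x)\|_\infty\le B$. It *contains $f$ with width $w$* if
$$
f(x)=\mathrm{Tr}(\tau E(x))\quad\text{for some density matrix }\tau\le e^w\omega .
$$
Restricting to the support of $\omega$, we may take $\omega$ invertible. A *$(J,w)$-cover* of $\mathcal F$ is a list of $J$ models such that each $f\in\mathcal F$ is contained in one of them with width $w$.

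Given a model, a rate $\gamma$ and data $(x_t,z_t)_{t\le n}$, the matrix exponentiated gradient routine [10, 11] produces predictors
$$
h_t(x)=\mathrm{Tr}(\sigma_tE(x)),\qquad
\sigma_t\propto\exp\Big(\ln\omega-\frac{\gamma}{B^2}\sum_{s<t}\big(h_s(x_s)-z_s\big)E(x_s)\Big),\tag{5}
$$
with $\mathrm{Tr}\,\sigma_t=1$. Here the subscript $t$ numbers the examples.

Our protocol uses two covers of the same class. A $(J,w)$-cover cleans the labels, and a $(1,w_0)$-cover predicts. Let $\nu=B^2/T$.

1. Run (5) on each of the $J$ models with the raw labels $y_t$ and rate $\gamma=\epsilon/(120\nu)$. Call the predictors $h^k_t$, for $k\le J$.
2. Form cleaned labels $z_t=\sum_k\mu_t(k)h^k_t(x_t)$, using the probability weights
$$\mu_t(k)\propto\exp\Big(-\frac1{4\nu}\sum_{s\le t}\big(h^k_s(x_s)-y_s\big)^2\Big).$$
These weights include the current label $y_t$.
3. Run (5) on the $(1,w_0)$-cover with labels $z_t$ and rate $1/4$. Return the average $h$ of the resulting predictors $\hat h_1,\dots,\hat h_n$.

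If $\nu<\epsilon/30$, skip the first two steps and set $z_t=y_t$.

**Theorem 2.** *For every $f\in\mathcal F$ and every $\mathbb D$, the protocol achieves Eq. (2) with probability at least $1-\delta$ from*
$$
n=\mathcal O\Big(R\Big[w_0+\frac{\ln J+wR}{T}+\log\frac1\delta\Big]\Big)
$$
*examples.*

The proof is in SM F. The cover that is best for cleaning need not be the one that is best for predicting. This is why two different minima appear in Theorem 1.

## DISCUSSION

Theorem 1 settles the problem of matching the factors $N$, $B$ and $G$ posed in [1]. It also gives the value of repeated measurements. When $N\le d$, one shot per example is optimal up to a constant. When $N>d$, more shots help until $T$ reaches about $\Delta_2/\Delta_1$, which never exceeds $B^2/\epsilon$.

The result has three limits. First, it concerns examples and not running time. The protocol is inefficient in general, and the conditional hardness statement of [1] is unaffected. Second, the lower bounds use specially chosen input distributions, and we do not determine the optimal rate for uniform angles. Third, the lower bound for the term $\Delta_2/T$ assumes that the data come from measuring $O$. Other measurements might reduce that term.

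## METHODS

**Proof sketch of Theorem 1.** At suitable angles, a few rotations switch a NOT or CNOT gate on or off. For the lower bound $R\Delta_1$, the circuit stores a binary matrix with $\Omega(\Delta_1)$ entries and the input selects one of them. For the lower bound $R\Delta_2/T$, it stores $\Omega(\Delta_2)$ bits in many small Fourier components. A noisy initial state makes each shot reveal only $\mathcal O(1/R)$ bits.

For the upper bound we build three covers. The first lists all functions. The second lists the rotation axes, after which locality leaves width $\mathcal O(K)$. The third lists only which axes commute, and leaves width $\mathcal O(Kd)$.

**Proof sketch of Theorem 2.** Predicting a label before seeing it costs order $B^2\ln J$ in cumulative squared error. Estimating its mean after seeing it costs only order $\nu\ln J$. A deterministic regret bound then transfers the accuracy of the cleaned labels to the final predictor.

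---

# Supplementary Material

## SM A: Preliminaries and literature review

### 1. Standard tools

**Fact 1** [17, 18]. Suppose a class of $\pm1$-valued functions realizes every sign pattern on $m\ge2$ points. Let $\alpha\le1/8$ and $\delta\le1/100$. Any learner that reaches classification error at most $\alpha$ with probability at least $1-\delta$, for all distributions on these points, needs $\Omega((m+\log(1/\delta))/\alpha)$ examples.

**Fact 2.** Let $X,Y$ be Hermitian and $\tau,\omega$ density matrices, with $\omega$ invertible. Write $D$ for relative entropy in nats.

- $\mathrm{Tr}\,e^{X+Y}\le\mathrm{Tr}(e^Xe^Y)$ (Golden–Thompson).
- $\ln\mathrm{Tr}\,e^{\ln\omega+X}\ge\mathrm{Tr}(\tau X)-D(\tau\|\omega)$ (Gibbs variational principle).
- $\tau\le e^w\omega$ implies $D(\tau\|\omega)\le w$.

**Fact 3.** If each nonnegative random variable $X_t$ has conditional mean at most one given the past, then $\sum_{t\le n}\ln X_t\le L$ with probability at least $1-e^{-L}$. This is Markov's inequality for the product.

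### 2. Circuit gadgets

A *switched NOT* is $H\,\mathrm{RZ}(\theta)H$ with $\theta\in\{0,\pi\}$. Up to a phase, it is the identity or NOT, as the input chooses. Next consider
$$
H_2\;\mathrm{RZ}_1(\theta_1)\,\mathrm{RZ}_2(\theta_2)\;\mathrm{CNOT}_{12}\,\mathrm{RZ}_2(\theta_3)\,\mathrm{CNOT}_{12}\;H_2 .
$$
This is the identity at angles $(0,0,0)$ and, up to a phase, $\mathrm{CNOT}_{12}$ at $(\pi/2,\pi/2,-\pi/2)$. We call it a *switched CNOT*. Each switched gate uses at most three rotations and four Clifford gates.

Under (4), any circuit with at most $N$ qubits, $d$ rotations and $G/2$ Clifford gates can be padded to a member of $\mathrm{Arc}(N,d,G)$. The added rotations receive angle zero.

The next lemma is a form of Lupanov's method [15, 16].

**Lemma A.1.** *Let $a=2^k\ge2$ and $A\in\mathbb F_2^{a\times\ell}$. The map $(u,v)\mapsto(u,v+Au)$ can be implemented with at most $2a\lceil\ell/k\rceil$ CNOT gates and one helper qubit that starts and ends in $|0\rangle$.*

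*Proof.* Split $u$ into blocks of at most $k$ bits. For each block, let the helper run through all subset sums along a cyclic Gray code, using at most $a$ gates. When it holds the sum required by row $i$, add it to $v_i$. This takes at most $a$ further gates. ∎

### 3. Literature review

**Surrogates.** The upper bound in [1] combines a count of layouts with a theorem of Huang, Kueng and Preskill [6]. Evaluated carefully, that count already gives $G\log N$ in place of $NG$, so we do not claim this branch of (3) as new.

Liao et al. [2] extend the kernel method of [1] to noisy circuits. Wang, Du and Tao [3] bound the sample complexity of restricted classes through a spectral entropy, with different exponents above and below. Lu et al. [4] obtain nearly matching single-shot bounds for Trotter circuits with shared parameters. Gan et al. [5] show through risk bounds that examples and shots play unequal roles.

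**Learning states and circuits.** Zhao et al. [7] study learning states and unitaries of bounded gate complexity. Caro and Datta [8] bound the pseudo-dimension of circuits with trainable gates. These are different concept classes from $\mathcal F$.

**Borrowed techniques.** That prediction costs only the logarithm of the Hilbert space dimension is due to Aaronson [9]. Routine (5) and its regret analysis come from [10, 11], and averaging online predictors is standard [12]. Our cleaning step is motivated by Duncan's relation between filtering error and mutual information [13]. Commuting Clifford gates past rotations is standard, and Lemma E.3 is related in spirit to the qubit reduction of [14].

## SM B: Proof of Theorem 1

We divide the theorem into three statements, all under its standing assumptions.

**Theorem B.1.** *Under (4), $n^*=\Omega(R[\Delta_1+\log(1/\delta)])$ for every $T\le\infty$.*

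**Theorem B.2.** *Under (4), $n^*=\Omega(R\Delta_2/T)$.*

**Theorem B.3.** *The upper bound (3) holds.*

*Proof of Theorem 1.* Average the two lower bounds and combine them with Theorem B.3. ∎

*Remark.* Suppose $2d\le G<N$ and $d\ge\min\{G,16\log G\}$. Apply the lower bounds to $G$ of the qubits, with locality $\min\{K,G\}$. Since $d\ge\log G$, the two minima become $\min\{G\log G,d(d+K)\}$ and $\min\{G\log G,KdR\}$. So (3) remains tight within a factor $\mathcal O(\log N/\log G)$.

In SM C and SM D, $c>0$ is a sufficiently small universal constant. "Large" means above a threshold that depends only on $c$. In expressions such as $\mathcal O(cG)$, the implied constant does not depend on $c$.

## SM C: Lower bound for exact labels (Proof of Theorem B.1)

We find $m=\Omega(\Delta_1)$ inputs, with $m\ge2$, on which $\mathcal F$ realizes every pattern of values $\pm B$. On these inputs the outcomes are deterministic, so $T$ is irrelevant. If $h$ satisfies (2), its sign errs with probability at most $\epsilon/B^2=1/R$. Fact 1 then proves the theorem.

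Take $\rho_0=|0\rangle\langle0|^{\otimes N}$ and put $M=\min\{N,d+K\}$. Then
$$
\Delta_1=\min\{G\log N,Md\}\le2\min\{G\log M,Md\}.\tag{6}
$$
The inequality is clear if $M=N$ or $G\ge Md$. Otherwise $M>d$ and $N\le G<Md\le M^2$, so $\log N\le2\log M$.

**Bounded $M$.** We use a variant of the two-qubit family of [1]. For $A\in\{0,1\}^d$, put rotation $l$ on qubit 1 if $A_l=1$ and on qubit 2 otherwise. Apply $H$ to qubit 1 at the beginning and at the end, and take $O=BZ_1$. Then $f(\pi e_l)=B(-1)^{A_l}$. This gives $m=d\ge\Delta_1/M$.

**Large $M$.** Let $a=2^k$ be the largest power of two not exceeding $cM$, and let
$$
\ell=\big\lfloor c\min\{d,(G/M)\log M\}\big\rfloor .
$$
By (4), the minimum is at least $\log M$, so $\ell\ge1$. Also $k\ge\frac12\log M$. Eq. (6) gives $a\ell\ge c^2\Delta_1/8$.

Fix $A\in\mathbb F_2^{a\times\ell}$. The circuit has a $k$-qubit register $u$ and an $a$-qubit register $v$. Split the columns of $A$ into $\lceil\ell/k\rceil$ groups of at most $k$. For each group:

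1. Load one input bit per column into $u$ with switched NOTs.
2. Add the corresponding combination of columns to $v$ by Lemma A.1.
3. Clear $u$ with further switched NOTs.

The input labelled $(i,j)$ turns on the two switches of column $j$, so that $v=Ae_j$. This stage uses $2\ell\le2cd$ rotations. Since $M\le G$, its Clifford count is at most $4\ell+2a+2a\ell/k=\mathcal O(cG)$.

It remains to read $v_i$.

- If $M\le2d$, connect each bit of $v$ to an output qubit by a switched CNOT, and turn on only the $i$-th. This uses $3a\le6cd$ rotations. Then repeat the first stage to clear $v$. Take $O=BZ$ on the output qubit.
- If $M>2d$, then $K\ge M-d>M/2\ge a+k$. Write $i$ into an address register with $k$ switched NOTs. Here $N>d$, so $k\le\log N\le d/16$ by (4). Take the single $K$-local term $O=B\sum_i|i\rangle\langle i|\otimes Z_{v_i}$.

Both circuits use at most $a+2k+2\le N$ qubits, at most $d$ rotations, and $\mathcal O(cG)\le G/2$ Clifford gates. At input $(i,j)$ the value is $B(-1)^{A_{ij}}$. Neither the inputs nor $O$ depend on $A$, so we may take $m=a\ell$. ∎

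When $N\le d$, the final state in these constructions depends only on the input and the label. This proves the claim about full state descriptions after Corollary 1.

## SM D: Lower bound from shot noise (Proof of Theorem B.2)

By Theorem B.1 we may assume that $T<\infty$ and $\Delta_2>576\Delta_1$. Since $\Delta_2\le N^2$, we may also assume that $N$ is large.

If $N\le d$, then $\Delta_2\le\Delta_1$. Hence $N>d$, and $d\ge16\log N$ is large too. Moreover $\Delta_2\le R\min\{G\log N,Kd\}\le R\Delta_1$, so $R>576$.

### 1. The circuit families

Let $a\ge2$ and $b\ge1$ be powers of two, to be chosen later. Let $\kappa$ be the largest power of two not exceeding $\min\{a,\max\{1,K/2\}\}$, and put $q=a/\kappa$. Then
$$
\kappa+\log\kappa\le K,\qquad q\le\max\{1,4a/K\}.\tag{7}
$$
We will ensure $qb\le R/576$, so that $\lambda:=12\sqrt{qb/R}\le1/2$.

Let $i,r,j$ range over bit strings of lengths $\log q$, $\log\kappa$ and $\log b$, respectively. The registers are:

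- $a$ data bits $v_{i,r}$ and $2q$ noise bits;
- an address register of $\log\kappa$ bits and one flag bit;
- two registers that can hold $j$, one in binary and one as the unit vector $e_j\in\mathbb F_2^b$;
- work bits and a helper bit.

The observable is
$$
O=\frac B{3q}\Big(\sum_i\sum_r|r\rangle\langle r|\otimes Z_{v_{i,r}}+\sum_{\text{noise bits}}Z\Big).
$$
It has one term for each $i$ and one for each noise bit. These $3q$ terms have norm $B/(3q)$ and are $K$-local by (7). On a basis state the outcome is $B(1-2Y/(3q))$, where $Y$ counts the ones among the noise bits and the $q$ addressed data bits.

The state $\rho_0$ is the following mixture of basis states. All bits not mentioned are zero.

- *Idle branch, with probability $1-\lambda$.* Draw a string of $3q$ bits whose weight is uniform on $\{0,\dots,3q\}$. Put its last $2q$ bits in the noise register. Copy the $i$-th of its first $q$ bits into $v_{i,r}$ for every $r$.
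- *Active branch, with probability $\lambda$.* Set the flag to one. Draw $j$ uniformly and store it in both forms. Independently, draw noise bits whose weight has the triangular law $\phi(z)=\max\{0,q+1-|z-q|\}/(q+1)^2$.

The input encodes a uniformly random triple $(r,s,t)$, with $s\in\mathbb F_2^{\log q}$ and $t\in\mathbb F_2^\ell$. Switched NOTs write $r$ into the address register. The hidden string $A$ has $m=ab$ symbols from an alphabet $\Sigma$. We use two families, described by their effect on the active branch.

**Family I** has $b=1$ and $\Sigma=\mathbb F_2^\ell$. Switched CNOTs controlled by the flag write $s$ and $t$ into work bits. A linear map with $\ell+\log q$ columns then produces, for all $i,r'$,
$$v_{i,r'}=s\cdot i+t\cdot A_{i,r'} .$$

**Family II** has $\ell=\log b$ and $\Sigma=\mathbb F_2$. Switched CNOTs controlled by the flag write $s$ into work bits. Switched CNOTs controlled by the binary register write $t\cdot j$ into one more work bit. A linear map of these bits and $e_j$, with $b+1+\log q$ columns, produces
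$$v_{i,r'}=s\cdot i+t\cdot j+A_{i,r',j}.$$

The linear maps are implemented by Lemma A.1, and only they depend on $A$. On the idle branch their inputs vanish, so the data are unchanged and $Y$ is uniform.

### 2. Separation and information

The idle branch and the active noise bits each contribute zero to the mean of $O$. Writing $v_{i,r}(j)$ for the active value of a data bit, we get
$$
f_A(r,s,t)=\frac{\lambda B}{3qb}\sum_{i,j}(-1)^{v_{i,r}(j)} .
$$
For fixed $r$, each summand is a character of $(s,t)$ up to sign. Summands with different $(i,j)$ are orthogonal, whatever their symbols. Changing one symbol changes its summand by a function of squared norm $2$ in Family I and $4$ in Family II. Therefore
$$
\|f_A-f_{A'}\|^2\ge\Big(\frac{\lambda B}{3qb}\Big)^2\frac{2\,\mathrm{Ham}(A,A')}{\kappa}=32\epsilon\,\frac{\mathrm{Ham}(A,A')}m ,
$$
where $\mathrm{Ham}$ counts differing symbols.

If one function $h$ satisfies (2) for both $A$ and $A'$, then $\|f_A-f_{A'}\|^2\le4\epsilon$, so $\mathrm{Ham}(A,A')\le m/8$. The binary entropy of $1/8$ is below $5/8$. A Hamming ball of this radius thus has at most $2^{5m/8}|\Sigma|^{m/8}\le|\Sigma|^{3m/4}$ points. For uniform $A$ and every fixed $h$,
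$$
\Pr_A\big[\|h-f_A\|^2\le\epsilon\big]\le|\Sigma|^{-m/4}.\tag{8}
$$

Now fix an input $x$ and put $Y_j=\sum_iv_{i,r}(j)$, summed as integers. The law of one shot is
$$
p_{A,x}(Y)=\frac{1-\lambda}{3q+1}+\frac\lambda b\sum_j\phi(Y-Y_j).
$$
For uniform $A$, the $qb$ bits $v_{i,r}(j)$ are independent, because each depends on its own symbol. So the $Y_j$ are independent with variance at most $q/4$. Since $\phi$ has Lipschitz constant $(q+1)^{-2}$,
$$
\mathrm{Var}_A\,p_{A,x}(Y)\le\frac{\lambda^2q}{4b(q+1)^4}.
$$
The mean $\bar p_x=\mathbb E_Ap_{A,x}$ is at least $1/(2(3q+1))$ at each of the $3q+1$ outcomes. Bounding relative entropy by the $\chi^2$ divergence gives
$$
\mathbb E_AD(p_{A,x}\|\bar p_x)\le2(3q+1)^2\frac{\lambda^2q}{4b(q+1)^4}\le\frac{9\lambda^2}{2qb}=\frac{648}R .
$$

Compare the true experiment, with $A$ uniform, to one in which every shot is drawn independently from $\bar p_x$. The relative entropy between the two joint laws of $A$ and the data is at most $648nT/R$. The learner succeeds with probability at least $0.99$ in the first experiment. In the second its output is independent of $A$, so (8) applies. Data processing for the success event yields
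$$
\frac{648\,nT}R\ge0.99\,\frac m4\ln|\Sigma|-\ln2 .\tag{9}
$$

### 3. Choice of parameters

We must achieve $m\log|\Sigma|=\Omega(\Delta_2)$ and $qb\le R/576$ within the circuit budget.

**Case $\Delta_2\le2Nd$.** Since $\Delta_2>576\Delta_1$, the minimum $\Delta_1$ is neither $G\log N$ nor $Nd$. Hence $\Delta_2>d(d+K)>d^2$. Use Family I with $\ell=\lfloor cd\rfloor$, and let $a$ be the largest power of two not exceeding $c\Delta_2/d$. Then
$$
a\le2cN,\qquad a\le cKR,\qquad a\ge\tfrac c2\sqrt{\Delta_2}\ge\Delta_2^{1/3}.
$$
By (7), $q\le\max\{1,4cR\}\le R/576$. From $\Delta_2\le G\log G$ we have $\Delta_2/\log\Delta_2\le G$. The linear map therefore costs at most
$$4a+2a\ell/\log a\le8cG+6c^2G$$
gates. Finally, $m\log|\Sigma|=a\ell\ge c^2\Delta_2/4$.

**Case $\Delta_2>2Nd$.** Now $KR\ge\Delta_2-Nd\ge\Delta_2/2$. Use Family II, with $a$ and $b$ the largest powers of two not exceeding $cN$ and $c\Delta_2/N$. The latter quantity exceeds $2cd\ge1$. Then
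$$
b\le cN,\qquad b\le2cR,\qquad ab\le c^2\Delta_2\le2c^2KR .
$$
By (7), $qb\le\max\{2cR,8c^2R\}\le R/576$. Since $\log a\ge\frac12\log N$ and $\Delta_2\le G\log N$, the linear map costs at most
$$6a+2ab/\log a\le6cG+4c^2G$$
gates. Finally, $m\log|\Sigma|=ab\ge c^2\Delta_2/4$.

In both cases there are at most $2\log N+cd\le(\frac18+c)d$ switched gates. They use at most $d$ rotations and $(\frac14+2c)G$ Clifford gates, so the total Clifford count is at most $G/2$. The number of qubits is at most $3a+b+\ell+\mathcal O(\log N)\le N$.

Since $\Delta_2$ is large, Eq. (9) gives $n=\Omega(R\Delta_2/T)$. ∎

## SM E: Upper bound on the sample complexity (Proof of Theorem B.3)

The proof uses three covers, constructed in the subsections below.

**Lemma E.1.** *$\mathcal F$ has a $(J,0)$-cover with $\ln J=\mathcal O(\min\{G\log N,Nd+N^2\})$.*

**Lemma E.2.** *$\mathcal F$ has a $(J,w)$-cover with $\ln J=\mathcal O(Nd)$ and $w=K\ln4$.*

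**Lemma E.3.** *$\mathcal F$ has a $(J,w)$-cover with $\ln J=\mathcal O(\min\{G\log N,Nd,d^2\})$ and $w=\mathcal O(Kd)$.*

*Proof of Theorem B.3.* A $(J,w)$-cover $(E_k,\omega_k)_{k\le J}$ gives the single model $(\bigoplus_kE_k,\ J^{-1}\bigoplus_k\omega_k)$, which is a $(1,w+\ln J)$-cover. The three lemmas thus give widths $\mathcal O(G\log N)$, $\mathcal O(Nd)$ and $\mathcal O(d^2+Kd)$. The smallest is $w_0=\mathcal O(\Delta_1)$.

The three values of $\ln J+wR$ are
$$
\mathcal O(\min\{G\log N,Nd+N^2\}),\qquad\mathcal O(Nd+KR),\qquad\mathcal O(\Delta_1+KdR).
$$
The first is $\mathcal O(\Delta_1)$ if $N\le d$, and $\mathcal O(\min\{G\log N,N^2\})$ otherwise. Hence the smallest of the three is $\mathcal O(\Delta_1+\Delta_2)$. Theorem 2 now gives (3). ∎

To construct the covers, move all Clifford gates to the start of the circuit:
$$
U(x)=V(x)C,\qquad V(x)=e^{-\mathrm ix_dP_d/2}\cdots e^{-\mathrm ix_1P_1/2}.
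$$
Here $C$ is a Clifford unitary and the $P_l$ are signed Pauli strings.

Discard zero terms of $O$, and put $p_i=\|O_i\|_\infty/\sum_j\|O_j\|_\infty$ and $\hat O_i=O_i/p_i$. Then $\|\hat O_i\|_\infty\le B$. Choose a set $I_i$ of exactly $K$ qubits containing the support of $O_i$. With $\sigma=C\rho_0C^\dagger$,
$$
f(x)=\sum_ip_i\,\mathrm{Tr}\big(\sigma\,V(x)^\dagger\hat O_iV(x)\big).\tag{10}
$$

### 1. Listing the functions (Proof of Lemma E.1)

Each of the $G$ gate positions has at most $1+3N+N(N-1)=(N+1)^2$ options, so there are at most $(N+1)^{2G}$ circuits. Also, $f$ is determined by $P_1,\dots,P_d$ and the images under $C$ of the $2N$ single-qubit operators $X$ and $Z$. Hence $|\mathcal F|\le(2\cdot4^N)^{d+2N}$. Use one model with $E=f$ and $\omega=1$ for each $f\in\mathcal F$. ∎

### 2. Listing the rotation axes (Proof of Lemma E.2)

Consider Pauli strings modulo phases. For a subgroup $\mathcal H$, let $\mathcal H^\perp$ consist of the strings commuting with all of $\mathcal H$, so that $|\mathcal H||\mathcal H^\perp|=4^N$. The channel
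$$
\Pi_{\mathcal H}(\sigma)=\frac1{|\mathcal H^\perp|}\sum_{Q\in\mathcal H^\perp}Q\sigma Q
$$
keeps the Pauli components in $\mathcal H$ and deletes the others.

Let $\mathcal G$ be generated by $P_1,\dots,P_d$. Let $\mathcal G_i$ be generated by $\mathcal G$ and all strings supported on $I_i$. Put $\omega=\Pi_{\mathcal G}(\sigma)$ and $\tau_i=\Pi_{\mathcal G_i}(\sigma)$.

The subgroup $\mathcal G_i^\perp$ has index at most $4^K$ in $\mathcal G^\perp$. Dropping the other positive semidefinite terms from the average that defines $\omega$ gives
$$\tau_i\le4^K\omega .$$
The operator $V(x)^\dagger\hat O_iV(x)$ lies in the span of $\mathcal G_i$, so $\tau_i$ can replace $\sigma$ in the $i$-th term of (10). Thus the model
$$
\Big(\bigoplus_iV(x)^\dagger\hat O_iV(x),\ \bigoplus_ip_i\,\omega\Big)
$$
contains $f$ with width $K\ln4$, through the state $\bigoplus_ip_i\tau_i$.

It remains to count these models. The state $\omega$ is determined by the numbers $\mathrm{Tr}(\rho_0C^\dagger QC)$ for products $Q$ of the $P_l$. So the whole model is determined by the $2d$ signed strings $P_l$ and $C^\dagger P_lC$. There are at most $(2\cdot4^N)^{2d}$ choices. ∎

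### 3. Listing the commutation relations (Proof of Lemma E.3)

Let $\Gamma\in\mathbb F_2^{d\times d}$ record which pairs of the $P_l$ anticommute. At most $\min\{(N+1)^{2G},4^{Nd},2^{d^2}\}$ such matrices occur. We build one model for each.

Fix $i$ and factor $P_l=Q_l\otimes Q'_l$. Here $Q_l$ is an unsigned string on $I_i$, and $Q'_l$ is a signed string on the other qubits (a sign if $K=N$). The tuple $\mathbf Q=(Q_1,\dots,Q_d)$ has $4^{Kd}$ possible values. Together with $\Gamma$, it determines the anticommutation matrix $\Gamma'$ of the $Q'_l$.

On $d$ new qubits, define
$$
\widetilde Q_l=X_l\prod_{k<l}Z_k^{\Gamma'_{kl}} .
$$
These are Hermitian involutions with anticommutation matrix $\Gamma'$. Their $2^d$ ordered products are linearly independent, because they have distinct $X$-parts. These products multiply and take adjoints by the same rules as the corresponding products of the $Q'_l$.

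Hence $\widetilde Q_l\mapsto Q'_l$, together with the identity map on operators on $I_i$, extends to a unital $*$-homomorphism $\varphi$. Its domain is a unital $*$-subalgebra of the operators on $K+d$ qubits. The functional $\mathrm{Tr}(\sigma\varphi(\cdot))$ is a state on this subalgebra, so it extends to a density matrix $\tau_i$ on $K+d$ qubits.

Let $\widetilde V(x)$ be $V(x)$ with each $P_l$ replaced by $Q_l\otimes\widetilde Q_l$. Put
$$E_{i,\mathbf Q}(x)=\widetilde V(x)^\dagger\hat O_i\widetilde V(x).$$
This operator depends only on $(\Gamma,i,\mathbf Q)$ and $x$, has norm at most $B$, and is mapped by $\varphi$ to $V(x)^\dagger\hat O_iV(x)$. The $i$-th trace in (10) therefore equals $\mathrm{Tr}(\tau_iE_{i,\mathbf Q}(x))$.

For the given $\Gamma$, take the model
$$
\Big(\bigoplus_{i,\mathbf Q}E_{i,\mathbf Q},\ \bigoplus_{i,\mathbf Q}p_i\,4^{-Kd}\,2^{-K-d}\,\mathbb I\Big),
$$
where $\mathbf Q$ runs over all tuples. For each $i$, place $p_i\tau_i$ in the block of its true tuple, and put zero elsewhere. Since $\tau_i\le\mathbb I$, the model contains $f$ with width $(2Kd+K+d)\ln2$. ∎

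## SM F: Guarantee for the protocol (Proof of Theorem 2)

Let $L=\ln(5/\delta)$. Unmarked sums run over $t\le n$. We separate the error of routine (5) from the error of the cleaned labels.

**Lemma F.1.** *Run (5) on a model containing $f$ with width $w$, using arbitrary labels $z_t$. Put $e_t=h_t(x_t)-f(x_t)$ and $\zeta_t=z_t-f(x_t)$. Then*
$$
(1-\gamma)\sum e_t^2\le\frac{B^2w}\gamma+\sum e_t\zeta_t+\gamma\sum\zeta_t^2 .
$$

**Lemma F.2.** *With probability at least $1-4\delta/5$, the labels used in Step 3 satisfy*
$$
\sum\zeta_t^2\le\frac{n\epsilon}{10}+\nu\,(720\,wR+8\ln J+34L).
$$

*Proof of Theorem 2.* Put $\hat e_t=\hat h_t(x_t)-f(x_t)$. Apply Lemma F.1 with $\gamma=1/4$ and use $\hat e_t\zeta_t\le\hat e_t^2/4+\zeta_t^2$. This gives
$$
\sum\hat e_t^2\le8B^2w_0+\tfrac52\sum\zeta_t^2 .
$$
The predictor $\hat h_t$ depends only on earlier examples. So $\hat e_t^2\in[0,4B^2]$ has conditional mean $\|\hat h_t-f\|^2$.

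Any random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le1-\mathbb EX/2\le e^{-\mathbb EX/2}$. Apply this conditionally to $\hat e_t^2/(4B^2)$. By Fact 3, with probability at least $1-\delta/5$,
$$\sum\|\hat h_t-f\|^2\le2\sum\hat e_t^2+8B^2L .$$
Convexity and Lemma F.2 now give, with probability at least $1-\delta$,
$$
\|h-f\|^2\le\frac{16B^2w_0+5\sum\zeta_t^2+8B^2L}n
\le\frac\epsilon2+\mathcal O\Big(\frac{B^2}n\Big[w_0+\frac{\ln J+wR}T+L\Big]\Big).
$$
The stated value of $n$ makes this at most $\epsilon$. ∎

### 1. Error of the online routine (Proof of Lemma F.1)

Put $\eta=\gamma/B^2$, $g_t=e_t-\zeta_t$ and
$$\mathcal Z_t=\mathrm{Tr}\exp\Big(\ln\omega-\eta\sum_{s\le t}g_sE(x_s)\Big),\qquad\mathcal Z_0=1 .$$
Use Golden–Thompson, and then Hoeffding's lemma for the spectral distribution of $E(x_t)$ in $\sigma_t$:
$$
\ln\frac{\mathcal Z_t}{\mathcal Z_{t-1}}\le\ln\mathrm{Tr}\big(\sigma_te^{-\eta g_tE(x_t)}\big)\le-\eta g_th_t(x_t)+\tfrac12\eta^2g_t^2B^2 .
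$$
The other two parts of Fact 2 give $\ln\mathcal Z_n\ge-w-\eta\sum g_tf(x_t)$. Hence
$$\sum g_te_t\le\frac{B^2w}\gamma+\frac\gamma2\sum g_t^2 .$$
Substitute $g_t=e_t-\zeta_t$ and use $g_t^2\le2e_t^2+2\zeta_t^2$. ∎

### 2. Error of the cleaned labels (Proof of Lemma F.2)

The case $T=\infty$ is trivial. Otherwise let $\xi_t=y_t-f(x_t)$, and let $\mathbb E_t$ denote expectation given $x_t$ and all earlier examples. The label averages $T$ independent outcomes in $[-B,B]$. Hoeffding's lemma gives
$$
\mathbb E_te^{\alpha\xi_t}\le e^{\alpha^2\nu/2}\qquad(\alpha\in\mathbb R).\tag{11}
$$
Averaging (11) over a centred Gaussian $\alpha$ of variance $1/(2\nu)$ yields $\mathbb E_te^{\xi_t^2/(4\nu)}\le\sqrt2$. By Fact 3, except with probability $\delta/5$,
$$
\sum\xi_t^2\le2n\nu+4\nu L .\tag{12}
$$
If $\nu<\epsilon/30$, then $\zeta_t=\xi_t$ and (12) proves the lemma. Assume now that $\nu\ge\epsilon/30$, so the rate in Step 1 satisfies $\gamma\le1/4$.

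**Step 1.** Put $e^k_t=h^k_t(x_t)-f(x_t)$. Fix a model of the cover that contains $f$ with width $w$, and write $e_t$ for its errors. Apply (11) with $\alpha=\pm e_t/(2\nu)$, and use Fact 3 for each sign. Except with probability $2\delta/5$,
$$
\Big|\sum e_t\xi_t\Big|\le\tfrac14\sum e_t^2+2\nu L .\tag{13}
$$
Lemma F.1 for the raw labels, together with (12) and (13), gives
$$
\sum e_t^2\le\frac{2B^2w}\gamma+4\gamma n\nu+6\nu L .\tag{14}
$$

**Step 2.** Let $\mu_0$ be uniform, and define
$$
W_t=\sum_k\exp\Big(-\sum_{s\le t}\frac{(e^k_s)^2-2e^k_s\xi_s}{4\nu}\Big),\qquad
\Psi_t=\sum_k\mu_{t-1}(k)\exp\Big(\frac{e^k_t\xi_t}{2\nu}-\frac{(e^k_t)^2}{8\nu}\Big).
$$
By (11), $\mathbb E_t\Psi_t\le1$. The weight $\mu_t(k)$ is the $k$-th summand of $W_t$ divided by $W_t$, and $\zeta_t=\sum_k\mu_t(k)e^k_t$. Jensen's inequality therefore gives
$$
\Psi_t=\frac{W_t}{W_{t-1}}\sum_k\mu_t(k)\,e^{(e^k_t)^2/(8\nu)}\ge\frac{W_t}{W_{t-1}}\,e^{\zeta_t^2/(8\nu)} .
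$$
Apply Fact 3 and use $W_0=J$. Except with probability $\delta/5$,
$$\sum\zeta_t^2\le8\nu\,(L+\ln J-\ln W_n).$$
Keep only the summand of the fixed model in $W_n$. By (13),
$$-8\nu\ln W_n\le2\sum(e_t^2-2e_t\xi_t)\le3\sum e_t^2+8\nu L .$$
Combining these bounds with (14),
$$
\sum\zeta_t^2\le\frac{6B^2w}\gamma+12\gamma n\nu+8\nu\ln J+34\nu L .
$$
Inserting $\gamma=\epsilon/(120\nu)$ proves the lemma. ∎
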